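# Order-Optimal Model Transformations without Rate Loss for Renewal Flows and I.I.D. Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temporal stochastic network calculus of Xie, Jiang and Xie, a guarantee on single intervals must be transformed into a sample-path guarantee before delay can be bounded. The standard transformation gives up some rate and needs an integrable bounding function. For linear curves and i.i.d. inter-arrival or service times, we determine up to absolute constants the worst-case cost of giving up no rate. A bounding function $j$ becomes a constant multiple of

$$j(x)\ln\frac{e\,j(x/2)}{j(x)}+\int_x^\infty \frac{j(y)}{y}\,dy,$$

and we construct servers showing that both terms are necessary. For a renewal flow with bounding function $h$, a latency of two packets reduces the bound to a constant multiple of $h(x)\sqrt{\ln(e/h(x))}$. Poisson flows show that no fixed latency reduces it further in the worst case. The main tool is a one-sided maximal inequality that holds for every real random walk, with no moment assumption.

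## 1. Introduction

Stochastic network calculus derives performance bounds from probabilistic constraints on traffic and service [2]. Xie, Jiang and Xie [1] place these constraints on cumulative inter-arrival times and cumulative service times. Their leading examples are Poisson traffic and a wireless link with retransmissions, where these times are sums of independent and identically distributed (i.i.d.) variables.

The models in [1] are of two kinds. Some constrain one interval at a time and are easy to verify. The others control a supremum over intervals, and the delay bound needs these. Two results connect the kinds.

- For traffic, Theorem 2(2) of [1] weakens the arrival curve by $\eta n$, where $\eta>0$. It replaces the bounding function $h(x)$ by $h(x)+\eta^{-1}\int_x^\infty h(y)\,dy$, and assumes that all iterated integrals of $h$ are finite.
- For service, Theorem 5(1) of [1] asserts that neither the curve nor the bounding function needs to change. Its derivation applies a fixed-interval bound to a busy period, whose start is random, and the assertion does not hold as stated.

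This paper asks how far such transformations can be improved when the curves are linear and the per-packet times are i.i.d. We obtain three results.

1. One can take $\eta=0$. The new bounding function is a constant times the expression in the abstract. In particular, a power-law bounding function keeps its exponent.
2. For servers, that expression has the exact worst-case order given $j(x)$, $j(x/2)$ and a bound of at least $j(x)$ on the integral. For each bounding function with $j(y)/j(2y)$ bounded, a nontrivial transformation without rate loss exists if and only if $\int^\infty j(y)\,dy/y<\infty$.
3. For renewal flows, a latency of two packets removes the integral and leaves only the factor $\sqrt{\ln(e/h(x))}$. This factor is of optimal worst-case order for every fixed latency.

These results also give a distribution-free error bound for the dominant time scale approximation of the GI/GI/1 queue. They concern orders of magnitude: the absolute constant in our main proof is far too large for numerical use.

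Section 2 fixes the model and reviews earlier work. Section 3 states the transformations and the lower bounds. Section 4 applies them to waiting delay, and Section 5 concludes. Proofs are in the appendix.

## 2. Network Model and Related Work

We make the following assumptions.

- Servers are FIFO, lossless and initially empty.
- A *renewal flow* has i.i.d. inter-arrival times, and an *i.i.d. server* has i.i.d. service times.
- Bounding functions are non-increasing maps from $[0,\infty)$ to $[0,1]$.

### 2.1. Notations and System Specification

Packet $n=0,1,\dots$ arrives at time $a(n)$, needs service time $\delta_n$ and departs at time $d(n)$. Put $\Gamma(m,n)=a(n)-a(m)$ and $\Delta(m,n)=\sum_{k=m}^n\delta_k$, so that

$$d(n)=\max_{0\le m\le n}[a(m)+\Delta(m,n)].$$

We write $[x]^+=\max(x,0)$ and $[x]_1=\min(x,1)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

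The following models are from [1]. Each inequality is required for all $0\le m\le n$ and $x\ge0$.

**Definition 1 (Traffic Models).** A flow has an *inter-arrival-time (i.a.t)* stochastic arrival curve (SAC) $\lambda(\cdot)$ with bounding function $h$ if

$$P\{\lambda(n-m)-\Gamma(m,n)>x\}\le h(x).$$

It has a *virtual-waiting-delay (v.w.d)* SAC $\lambda(\cdot)$ with bounding function $h$ if

$$P\Big\{\max_{0\le m\le n}[\lambda(n-m)-\Gamma(m,n)]>x\Big\}\le h(x).$$

**Definition 2 (Service Models).** A server has a *stochastic strict service curve* $\gamma(\cdot)$ with bounding function $j$ if

$$P\{\Delta(m,n)-\gamma(n-m+1)>x\}\le j(x).$$

It has an *inter-departure-time (i.d)* stochastic service curve (SSC) $\gamma(\cdot)$ with bounding function $j$ if, for every input,

$$P\Big\{d(n)-\max_{0\le m\le n}[a(m)+\gamma(n-m+1)]>x\Big\}\le j(x).$$

From now on $\lambda$ and $\gamma$ are positive numbers. The curves considered are $\gamma n$, $\lambda n$ and $\lambda[n-\ell]^+$, where $\ell\ge0$ is a latency measured in packets.

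### 2.2. Mathematical Basis

Let $S_0=0$ and $S_n=X_1+\dots+X_n$, where the $X_k$ are i.i.d. copies of a real random variable $X$. Define

$$M=\sup_{n\ge0}S_n,\qquad J(x)=\sup_{n\ge0}P\{S_n>x\}.$$

For a renewal flow, take $X_k=\lambda-\Gamma(k-1,k)$. The smallest bounding function of the i.a.t SAC $\lambda n$ is $J$. Reversing the order of the summands shows that the smallest bounding function of the v.w.d SAC $\lambda[n-\ell]^+$ is $P\{M>x+\lambda\ell\}$.

For an i.i.d. server, take $X_k=\delta_{k-1}-\gamma$. The smallest bounding function of the strict service curve $\gamma n$ is again $J$. Moreover,

$$d(n)-\max_{m\le n}[a(m)+\gamma\cdot(n-m+1)]\le\max_{m\le n}[\Delta(m,n)-\gamma\cdot(n-m+1)],$$

with equality for the periodic input $a(n)=\gamma n$. Hence the smallest bounding function of the i.d SSC $\gamma n$ is $P\{M>x\}$.

Both transformations therefore amount to bounding the tail of $M$ in terms of $J$. We use three classical tools.

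- **Ottaviani's inequality.** For integers $t,u\ge0$ and real $y,z$,
$$P\Big\{\max_{t\le n\le t+u}S_n>y\Big\}\cdot\min_{0\le v\le u}P\{S_v\ge-z\}\le P\{S_{t+u}>y-z\}.\tag{1}$$
- **Lundberg's bounds** [11]. If $X\le1$, $P\{X>0\}>0$ and $Ee^{\theta X}=1$ with $\theta>0$, then for $y\ge0$,
$$e^{-\theta(y+1)}\le P\{M>y\}\le e^{-\theta y}.\tag{2}$$
- **Bennett's inequality** [20]. If independent centered variables $Y_k$ are at most $b>0$ and have total variance at most $V$, then for $z>0$,
$$P\Big\{\sum_kY_k\ge z\Big\}\le\Big(\frac{eV}{bz}\Big)^{z/b}.\tag{3}$$

### 2.3. State of the Art

The transformation by rate loss and a union bound goes back to [3, 4]. Liebeherr, Burchard and Ciucu [5] treat heavy tails with a geometric partition of time, still with a rate loss. These results need no independence. The danger of applying fixed-interval bounds to random intervals is known [6, 7]. Our concern is the size of the resulting error.

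Replacing $P\{M>x\}$ by its lower bound $J(x)$ is the dominant time scale approximation; see [8] for Gaussian traffic. Under large deviation hypotheses it is correct on a logarithmic scale as $x\to\infty$ [9, 10]. For Brownian motion with negative drift, the explicit formulas give a ratio of order $\sqrt{\ln(e/J(x))}$. Non-asymptotic upper bounds on the tail of $M$ use the law of $X$, its moment generating function or its moments [11, 12, 13].

The maximal inequalities of Etemadi and Montgomery-Smith compare maxima with single-time tails, but they involve $|S_n|$ and change the level [14, 15]. They give no information here, because $\sup_nP\{|S_n|>x\}=1$ unless $X=0$ almost surely. Kevei and Mason [16] obtain maximal versions of tail bounds of Bernstein form. We know of no earlier bound on the tail of $M$ in terms of $J$ alone that covers all random walks.

Several ideas in our proofs are borrowed. Dyadic splitting of time was used for $M$ by Borovkov (see [13]). Our squaring recursion is in the spirit of Hoffmann-Jørgensen [18]. Lower bounds by exponential tilting are classical; see [19] for uniform versions. The construction for Theorem 6 is a quantitative form of Feller's unfavorable fair game [17].

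## 3. Time-domain Transformations without Rate Loss

### 3.1. A Maximal Inequality

For a bounding function $j$ and $x>0$, define

$$\Phi_j(x)=j(x)\ln\frac{e\,j(x/2)}{j(x)}+\int_x^\infty\frac{j(y)}y\,dy.$$

The first term is $0$ when $j(x)=0$, and we set $\Phi_j(0)=\infty$. The expression $p\ln(eq/p)$ increases in both variables on $0<p\le q$. Hence $\Phi_j$ is non-increasing, and $J\le j$ implies $\Phi_J\le\Phi_j$.

**Theorem 1 (Maximal Inequality).** *There is an absolute constant $C$ such that every random walk with i.i.d. real increments satisfies, for all $x>0$,*

$$P\{M>x\}\le C\,\Phi_J(x).$$

**Remark.** The proof covers time by windows and divides the path before each window into blocks. If many blocks fall, deleting three of them turns a crossing inside the window into an exceedance at a fixed time. If many blocks fail to fall, spreading them over a longer period produces a much more likely exceedance, which $J$ also controls. Choosing the number of blocks separately on each scale is what yields a single logarithm.

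### 3.2. Time-domain Traffic Models

**Theorem 2 (From i.a.t to v.w.d).** *Suppose a renewal flow has the i.a.t SAC $\lambda n$ with bounding function $h$.*

1. *It has the v.w.d SAC $\lambda n$ with bounding function $[C\Phi_h]_1$.*
2. *It has the v.w.d SAC $\lambda[n-2]^+$ with bounding function*
$$\Big[450\,h(x)\sqrt{2+\ln(1/h(x))}\Big]_1,$$
*interpreted as $0$ where $h(x)=0$.*

The second part places no decay condition on $h$ and uses only its value at $x$. The next theorem shows that the square root cannot be improved, and that it is unattainable without latency.

**Theorem 3 (Lower Bounds for Flows).** *Let $\lambda>0$ and $0<p\le1/2$.*

1. *For every $\ell\ge0$ there are a Poisson flow and a level $x>0$ with $J(x)\le p$ and*
$$P\{M>x+\lambda\ell\}\ge c\,p\sqrt{\ln(e/p)}.$$
2. *For every $0<x\le2\lambda/3$ there is a renewal flow with $J(x)\le p$, $\int_x^\infty J(y)\,dy/y\le p$ and*
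$$P\{M>x\}\ge c\,p\ln(e/p).$$

### 3.3. Time-domain Service Models

The following result replaces Theorem 5(1) of [1] for i.i.d. servers.

**Theorem 4 (From Strict to i.d).** *If an i.i.d. server has the stochastic strict service curve $\gamma n$ with bounding function $j$, then it has the i.d SSC $\gamma n$ with bounding function $[C\Phi_j]_1$.*

**Example 1.** Stationarity cannot replace independence. In a two-sided sequence of fair coin tosses, let $Y_n$ be the length of the run of heads ending at toss $n$. Set $\delta_n=1+Y_n-Y_{n+1}\ge0$. Then $\Delta(m,n)-(n-m+1)=Y_m-Y_{n+1}$, so the strict service curve $n$ holds with $j(x)=2^{-x}$. For the input $a(n)=n$, however,

$$d(n)-(n+1)=\max_{0\le m\le n}Y_m-Y_{n+1}$$

tends to infinity in probability.

We now show that each term of $\Phi_j$ is needed.

**Theorem 5 (The Logarithm Is Necessary).** *Let $\gamma,x>0$ and $0<p\le q\le1$. There is an i.i.d. server with bounded service times such that*

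$$J(x)\le p,\qquad J(0)\le q,\qquad\int_x^\infty\frac{J(y)}y\,dy\le p,$$

*and*

$$P\big\{M>x+x\sqrt p/5\big\}\ge\frac p{750}\ln\frac{eq}p .$$

Since $x$ can be arbitrarily large, no fixed latency removes this logarithm. Servers differ from flows in this respect, because an inter-arrival time can fall short of $\lambda$ by at most $\lambda$, whereas a service time can exceed $\gamma$ by any amount.

Call a positive bounding function *$\kappa$-doubling* if $j(y)\le\kappa j(2y)$ for all $y>0$. For such a function, $\Phi_j(x)$ is at most a constant depending on $\kappa$ times

$$I_j(x)=\int_x^\infty\frac{j(y)}y\,dy.$$

**Theorem 6 (The Integral Is Necessary).** *Let $j$ be $\kappa$-doubling, and let $\gamma,x_0>0$. There is an i.i.d. server that has the stochastic strict service curve $\gamma n$ with bounding function $j$ and satisfies*

$$P\{M>x\}\ge\frac{I_j(x)}{C_\kappa+I_j(x)}\qquad\text{for all }x\ge x_0.$$

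*The constant $C_\kappa$ depends only on $\kappa$. If the integral diverges, the right side is read as $1$, and $M=\infty$ almost surely.*

Thus Theorem 4 is optimal for each doubling function separately, up to a factor depending on $\kappa$. One server attains it at all levels $x\ge x_0$.

**Example 2.** Let $j(x)=(1+x)^{-\beta}$ with $\beta>0$. The union bound gives order $x^{1-\beta}/\eta$ when $\beta>1$, and nothing otherwise. Theorem 4 gives order $x^{-\beta}$ with $\eta=0$. For $j(x)=\ln^{-\beta}(e+x)$, the optimal order is $\ln^{1-\beta}x$ when $\beta>1$. When $\beta\le1$, only the constant function $1$ is valid for all i.i.d. servers.

**Corollary 1 (Exact Worst-Case Order).** *Let $\gamma,x>0$, $0<p\le q\le1$ and $p\le I<\infty$. Consider the i.i.d. servers with $J(x)\le p$, $J(x/2)\le q$ and $\int_x^\infty J(y)\,dy/y\le I$. Over this class,*

$$c\,\Big[p\ln\frac{eq}p+I\Big]_1\le\sup P\{M>x\}\le C\,\Big[p\ln\frac{eq}p+I\Big]_1 .$$

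## 4. Service Guarantees

Let $W(n)=d(n)-a(n)-\delta_n$ be the waiting delay, and let $j\otimes h(x)=\inf_{0\le y\le x}[j(y)+h(x-y)]$.

**Theorem 7 (Waiting Delay Bound).** *Suppose a renewal flow feeds an i.i.d. server that is independent of it. Let $J$ belong to the walk with increments $\delta_{k-1}-\Gamma(k-1,k)$. Then for $x>0$,*

$$J(x)\le\sup_nP\{W(n)>x\}\le C\Phi_J(x).$$

*Suppose also that the flow has the i.a.t SAC $\lambda n$ with bounding function $h$, the server has the stochastic strict service curve $\gamma n$ with bounding function $j$, and $\gamma\le\lambda$. Then $P\{W(n)>x\}\le C\Phi_{j\otimes h}(x)$ for all $n$.*

**Remark.** The first statement bounds the error of the dominant time scale approximation for every GI/GI/1 queue at every positive level. The second allows $\gamma=\lambda$, where a transformation with rate loss gives no bound. For periodic input with $\lambda=\gamma$ one can take $h=0$, so the lower bounds of Section 3.3 apply directly to waiting delay.

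## 5. Conclusions and Open Issue

For linear curves and i.i.d. per-packet times, single-interval guarantees can be turned into sample-path guarantees at the same rate. For servers, the worst-case cost is a logarithmic factor together with the integral of $j(y)/y$. For flows with two packets of latency, it is the square root of a logarithm. Each cost is optimal up to constants in the sense stated in Section 3.

We have not found the optimal transformation for every individual bounding function outside the doubling class. For instance, $j(x)=e^{-\theta x}$ forces $Ee^{\theta X}\le1$, and the classical martingale bound then gives $P\{M>x\}\le j(x)$ with no loss. A formula covering both this case and Theorem 5 remains open, as does a practical value for the constant in Theorem 1.

## Appendix A. Proofs of theorems and lemmas

The proof of Theorem 1 uses two lemmas. Fix $x>0$, and put

$$\pi(u)=\sup_{n\ge u}P\{S_n\ge0\},\qquad \mathcal E(m,u)=\Big\{\max_{mu\le n\le(m+1)u}S_n>x\Big\}.$$

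**Lemma 1.** *If $\pi(u)>2\beta>0$, there is an integer $n'\ge0$ such that $P\{S_{n'+v}\ge0\}\ge\beta^2$ for all $0\le v\le u$.*

*Proof.* Choose $N\ge u$ with $P\{S_N\ge0\}\ge2\beta$. Let $b$ be the least non-negative number with $\max_{v\le N}P\{S_v>b\}\le\beta$. By minimality, some $n'\le N$ has $P\{S_{n'}\ge b\}\ge\beta$; if $b=0$, take $n'=0$. For $v\le N$,

$$P\{S_v\ge-b\}\ge P\{S_N\ge0\}-P\{S_N-S_v>b\}\ge\beta.$$

Concatenating independent segments of lengths $n'$ and $v$ proves the claim. ∎

**Lemma 2.** *Let $u\ge1$ and $0<\alpha<1$ satisfy $\pi(u)\le\alpha^2/2$. Put $G(z)=P\{S_u\ge z\}$, and let $-b$ be the largest $z$ with $G(z)\ge\alpha$. Call the block $Z_i=S_{iu}-S_{(i-1)u}$ high if $Z_i>-b$, and low otherwise. Let $k$ be a positive multiple of $3$, let $m\ge2k$, and put*

$$H=P\big(\mathcal E(m,u)\cap\{Z_1,\dots,Z_k\text{ are high}\}\big).$$

*Then $b>0$, and the following hold.*

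*(a) $P(\mathcal E(m,u))\le24J(x+b)+4^kH$.*

*(b) $H\le\alpha^k$, and*

$$H\le\alpha^{k/3}\Big(J(x/2)+3\sup_tP\Big\{\max_{t\le n\le t+u}S_n>3x/4\Big\}\Big).$$

*(c) Suppose an integer $\Lambda\ge1$ and a number $\beta>0$ satisfy $\pi((\Lambda k+1)u)>2\beta$ and $\max(e\Lambda\alpha,16/\Lambda)^k\le\beta^2/2$. Then $4^kH\le J(x)$.*

*Proof.* A block is high with probability at most $\alpha$. For every $n\ge0$,

$$P\{S_n\ge b\}\,G(-b)\le P\{S_{n+u}\ge0\}\le\alpha^2/2.$$

Hence $P\{S_n\ge b\}\le\alpha/2$, and $n=0$ gives $b>0$. For $y\ge b$ and $0\le v\le u$, it follows that

$$P\{S_v\ge-y-b\}\ge G(-y)-P\{S_u-S_v\ge b\}\ge G(-y)/2.\tag{4}$$

(a) Condition on low values of $Z_1,Z_2,Z_3$, and put $y=-\min(Z_1,Z_2,Z_3)\ge b$. The three blocks sum to at most $-y-2b$. For $\mathcal E(m,u)$ to occur, the walk restarted at time $3u$ must therefore exceed $x+y+2b$ in a window of length $u$. By (1) and (4), this has probability at most $2J(x+b)/G(-y)$.

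We have $G(-y)=\max_{i\le3}G(Z_i)$ and $P\{G(Z_i)\le t\}\le t$. Thus $P\{G(-y)\le t\}\le t^3$ and $E[1/G(-y)]\le3/2$. This gives

$$P\big(\mathcal E(m,u)\cap\{Z_1,Z_2,Z_3\text{ are low}\}\big)\le3J(x+b).$$

The event $\mathcal E(m,u)$ is invariant under permutations of the first $2k$ blocks. By counting triples, the part of it on which at least $k+1$ of these blocks are low has probability at most

$$3J(x+b)\binom{2k}3\Big/\binom{k+1}3\le24J(x+b).$$

On the remaining part at least $k$ of them are high, so that part has probability at most $\binom{2k}kH\le4^kH$.

(b) The first bound is immediate. For the second, split the first $k$ blocks into three equal groups with sums $V_1,V_2,V_3$. A given group is entirely high with probability at most $\alpha^{k/3}$.

If $\mathcal E(m,u)$ occurs and some $V_i\le x/4$, the walk with group $i$ deleted exceeds $3x/4$ in a window of length $u$. That event is independent of group $i$. If every $V_i>x/4$, then $V_2+V_3>x/2$, an event independent of group $1$. Adding the four cases gives the bound.

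(c) Put $R=\Lambda k$. Take $n'$ from Lemma 1, applied with $(R+1)u$ in place of $u$, and let $N=(m+1+R)u+n'$. On $\mathcal E(m,u)$, let $\sigma$ be the first time in the window with $S_\sigma>x$.

Given the path up to $\sigma$, the event $S_N\ge S_\sigma$ has probability at least $\beta^2$. The $R$ blocks $Z_{m+2},\dots,Z_{m+1+R}$ are independent of that path. At least $k$ of them are high with probability at most

$$\binom Rk\alpha^k\le(e\Lambda\alpha)^k\le\beta^2/2.$$

Consider these $R$ blocks together with $Z_1,\dots,Z_k$. Let $F$ be the event that $S_N>x$ and at most $2k$ of these $R+k$ blocks are high. We have shown that

$$P\big(F\cap\{Z_1,\dots,Z_k\text{ are high}\}\big)\ge H\beta^2/2.$$

The event $F$ is invariant under permutations of the $R+k$ blocks, so the same bound holds for every $k$-subset of them. On $F$, at most $\binom{2k}k$ such subsets are entirely high. Therefore

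$$\Lambda^kH\beta^2/2\le\binom{R+k}kH\beta^2/2\le\binom{2k}kP(F)\le4^kJ(x).$$

Hence $4^kH\le(2/\beta^2)(16/\Lambda)^kJ(x)\le J(x)$. ∎

### Proof of Theorem 1

Put $p=J(x)$, $q=J(x/2)$ and $\varepsilon=2^{-68}$. Concatenating two segments gives $q^2\le p$. If $p=0$, then $M\le x$ almost surely. Since $\Phi_J(x)\ge p$, we may assume $0<p\le(\varepsilon/32)^4$. In particular $P\{X>0\}>0$. Let

$$L=\log_2(2q/p)\ge1,\qquad\Sigma=\sum_{i\ge0}J(2^ix)\le p+\frac1{\ln2}\int_x^\infty\frac{J(y)}y\,dy.$$

It suffices to prove $P\{M>x\}\le C(pL+\Sigma)$.

**Step (1): the time needed to fall by $x$.** As $X$ is not almost surely zero, $P\{|S_n|\le x\}\to0$. Hence $\limsup_nP\{S_n>-x\}\le p<\varepsilon$. Let $T\ge1$ be the least integer such that $P\{S_n>-x\}\le\varepsilon$ for all $n\ge T$. For $v<T$,

$$P\{S_v>-2x\}\ge P\{S_{T-1}>-x\}-p\ge\varepsilon/2.$$

Splitting $S_{8v}$ into eight equal parts gives

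$$P\{S_v>-x/4\}\ge\varepsilon/16\qquad\text{whenever }8v<T.\tag{5}$$

The integers in $[t,t+u]$ are covered by at most $1+8u/T$ windows of length less than $T/8$. By (1) and (5),

$$P\Big\{\max_{t\le n\le t+u}S_n>3x/4\Big\}\le Cq\,(1+u/T).\tag{6}$$

We also claim that, for all $u\ge1$,

$$P\Big\{\max_{n\le u}S_n>x\Big\}\le Cqu/T.\tag{7}$$

For $8u\ge T$ this follows from (6). For $8u<T$, (1) and (5) bound the left side by $Cg$, where $g=P\{S_u>3x/4\}$. Let $R\ge0$ be the largest integer with $8Ru<T$ and $Rg\le\varepsilon/32$.

Among $R+1$ blocks of length $u$, consider the event that block $i$ alone exceeds $3x/4$ and the others sum to more than $-x/4$. By (5), it has probability at least $g(\varepsilon/16-Rg)\ge g\varepsilon/32$. These $R+1$ events are disjoint, and each implies $S_{(R+1)u}>x/2$. Hence

$$(R+1)g\le32q/\varepsilon\le\varepsilon/32.$$

Maximality of $R$ now forces $8(R+1)u\ge T$. So $g\le Cqu/T$, which proves (7).

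**Step (2): covering time.** Let $s_1\ge0$ be the least integer with $2^{s_1}\ge T$, and let $s_0=\max(0,s_1-\lceil L\rceil)$. We shall choose positive integers $k_s$ for $s\ge s_0$. Put

$$t_s=2k_s2^s,\qquad P_s=\sup_{m\ge2k_s}P(\mathcal E(m,2^s)).$$

Since $t_s\to\infty$, every $n\ge t_{s_0}$ lies in some interval $[t_s,t_{s+1})$. That interval is covered by the windows of length $2^s$ with $2k_s\le m<4k_{s+1}$. Thus

$$P\{M>x\}\le P\Big\{\max_{n\le t_{s_0}}S_n>x\Big\}+4\sum_{s\ge s_0}k_{s+1}P_s.\tag{8}$$

Our choice will satisfy $k_{s_0}\le CL$, and the first term is then at most $CpL$. For $s_0=0$ this follows from a union bound. For $s_0>0$ it follows from (7), because $2^{s_0}\le Tp/q$.

**Step (3): the scales $s_0\le s<s_1$.** There are at most $\lceil L\rceil$ such scales, and $2^s<T$ on each. We choose $k_s$ so that

$$P_s\le Cp\quad\text{and}\quad\sum_{s_0\le s<s_1}k_s\le CL.\tag{9}$$

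The numbers $A_s=-\log_2\pi(2^s)$ are finite and non-decreasing. If $A_s<64$, take $k_s=1$. Lemma 1 with $\beta=2^{-65}$, applied after the first crossing in the window, gives $P_s\le p/\beta^2$.

For $A\in\{64,128,256,\dots\}$, let $\mathcal I_A$ be the interval of scales $s\in[s_0,s_1)$ with $A\le A_s<2A$. For $s\in\mathcal I_A$, apply Lemma 2 with $u=2^s$ and $\alpha=2^{(1-A)/2}$. By part (a), it is enough to find $k$ with $4^kH\le Cp$ for all $m\ge2k$. There are two choices.

*First choice.* Let $k$ be the least multiple of $3$ with $k\ge8L/A$. Since $4\alpha^{1/3}\le2^{-A/8}$, part (b) and (6) give $4^kH\le Cq2^{-L}\le Cp$.

*Second choice.* Put $d=\max\mathcal I_A-s$, and suppose $d\ge3\log_2A$. Let

$$r=\min(\lfloor d/2\rfloor,A/4)\ge9,\qquad\Lambda=2^r,\qquad\beta=2^{-2A-1},$$

and let $k$ be the least multiple of $3$ with $k\ge9A/r$. Then $\Lambda k+1\le2^r\cdot2A\le2^d$, so

$$\pi((\Lambda k+1)2^s)\ge\pi(2^{s+d})>2\beta.$$

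Also $e\Lambda\alpha\le2^{2-A/4}\le2^{-r/2}$ and $16/\Lambda\le2^{-r/2}$, while $2^{-rk/2}\le2^{-9A/2}\le\beta^2/2$. Part (c) gives $4^kH\le p$.

Let $k_s$ be the smaller of the available choices. Then $k_s\le C(1+L/A)$ always. When $d\ge3\log_2A$, we also have $k_s\le C(1+A/d)$.

If $A>L$, each $k_s$ is bounded by a constant. If $A\le L$, separate the ranges $d<3\log_2A$, $3\log_2A\le d\le A$ and $d>A$. In the middle range use $\min(L/A,A/d)\le\sqrt{L/d}$. This gives

$$\sum_{s\in\mathcal I_A}k_s\le C\Big(|\mathcal I_A|+\frac{L\log_2A}A+\sqrt{LA}\Big).$$

Summing over the powers of two $A\le L$, and adding the scales where $k_s$ is bounded, proves (9).

**Step (4): the scales $s\ge s_1$.** Define

$$w_i=12\sup_{n\ge4^iT}P\{S_n>-2^ix\}>0,$$

so that $w_0\le2^{-64}$. Split any $n\ge4^{i+1}T$ into four segments, each of length at least $4^iT$. If $S_n>-2^{i+1}x$, then either two segment sums exceed $-2^ix$ or one exceeds $2^ix$. Consequently

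$$w_{i+1}\le\tfrac12w_i^2+48J(2^ix)\le\max(w_i^2,96p).$$

By induction, $w_i\le\max(2^{-64\cdot2^i},96p)$. Let $i^*$ be the first index with $w_i\le96p$. For $i<i^*$ we have $w_i\le2^{-64\cdot2^i}$. For $i\ge i^*$ we have $w_i\le96p$. Summing the inequality $w_{i+1}\le w_i/2+48J(2^ix)$ gives $\sum_{i\ge i^*}w_i\le C\Sigma$.

For $s\ge s_1$, let $i=\lfloor(s-s_1)/2\rfloor$, so that $4^iT\le2^s<4^{i+1}T$. Apply Lemma 2 with

$$u=2^s,\qquad\alpha=\sqrt{w_i},\qquad k=k_s=3\lceil L/2^i\rceil.$$

The hypothesis holds because $\pi(u)\le w_i/12$. Since $P\{S_u>-2^ix\}<\alpha$, we have $b\ge2^ix$.

If $i<i^*$, then $4\alpha^{1/3}\le2^{-8\cdot2^i}$ and $8\cdot2^ik\ge L+3i$. Part (b) and (6) give

$$4^kH\le Cq\,4^i\,2^{-L-3i}\le Cp\,2^{-i}.$$

If $i\ge i^*$, then $4^kH\le(4\alpha)^k\le16w_i$.

Part (a) now shows that $P_s\le Cp$ for all $s\ge s_1$, and that $\sum_{s\ge s_1}P_s\le C\Sigma$. Since $k_{s+1}\le3+3L2^{-i}$,

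$$\sum_{s\ge s_1}k_{s+1}P_s\le C(\Sigma+pL).$$

Together with (8), (9) and $k_{s_1}\le CL$, this proves the theorem. ∎

### Proofs of Theorems 2(1), 4 and 7

Theorems 2(1) and 4 follow from Theorem 1, Section 2.2 and the monotonicity of $\Phi$.

In Theorem 7, $W(n)$ has the law of $\max_{k\le n}S_k$, which gives the first statement. If $\gamma\le\lambda$, then for $n\ge1$,

$$S_n\le[\Delta(0,n-1)-\gamma n]+[\lambda n-\Gamma(0,n)].$$

A union bound gives $J\le j\otimes h$, and the second statement follows. ∎

### Proof of Theorem 2(2)

Scale time so that $\lambda=1$, and hence $X\le1$. Put $p=h(x)\ge J(x)$. We must show that

$$P\{M>x+2\}\le450\,p\sqrt{2+\ln(1/p)}.$$

If $P\{X>0\}=0$, then $M=0$. If $EX>0$, then $p=1$. The case $EX=0$ follows by applying the result to $X-\epsilon$ and letting $\epsilon\downarrow0$. We may therefore assume $P\{X>0\}>0$ and $-\infty\le EX<0$. Then $Ee^{\theta X}=1$ for some $\theta>0$.

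Let $Q$ be the law of the walk whose increments are tilted by $e^{\theta X}$. Put $\mu=E_QX\le1$ and $b=1+2/\theta$. The elementary inequality $e^{-z}-1+z\ge z^2/(2+[z]^+)$ gives

$$\theta\mu=E_Q[e^{-\theta X}-1+\theta X]\ge\frac{\theta^2E_QX^2}{2+\theta}.$$

Hence $\mu>0$ and $E_QX^2\le\mu b$.

Let $y_1=x+1+b$ and $f(y)=\min\{1,([y-x-1]^+/b)^2\}$. The drift $E_Qf(y+X)-f(y)$ is zero for $y\le x$ and non-positive for $y>y_1$. For $x<y\le y_1$, put $z=[y-x-1]^+\le b$. Then $f(y)=z^2/b^2$ and $f(y+X)\le(z+X)^2/b^2$, so the drift is at most $3\mu/b$. Therefore, for $n_1<n_2$,

$$E_Qf(S_{n_2})-E_Qf(S_{n_1})\le\frac{3\mu}b\sum_{n_1\le n<n_2}Q\{x<S_n\le y_1\}.\tag{10}$$

Take $r=3\sqrt{by_1}$, $n_1=\lfloor[x+1-r]^+/\mu\rfloor$ and $n_2=\lceil(y_1+r)/\mu\rceil$. Chebyshev's inequality gives

$$Q\{S_{n_1}>x+1\}\le\frac{by_1}{r^2}=\frac19,\qquad Q\{S_{n_2}<y_1\}\le\frac{b(y_1+r)}{r^2}\le\frac49.$$

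So the left side of (10) is at least $4/9$. Also $(n_2-n_1)\mu\le b+2r+2\mu\le9\sqrt{by_1}$. Hence some $n$ satisfies $Q\{x<S_n\le y_1\}\ge\frac4{243}\sqrt{b/y_1}$. Undoing the tilt,

$$p\ge P\{S_n>x\}\ge\tfrac4{243}\,e^{-\theta y_1}\sqrt{b/y_1}.$$

We have $\theta y_1=\theta(x+2)+2$ and $y_1/b\le2+\theta x$. With (2), this yields

$$P\{M>x+2\}\le e^{-\theta(x+2)}\le450\,p\sqrt{2+\theta x}.$$

This proves the claim when $\theta x\le\ln(1/p)$. Otherwise (2) already gives $P\{M>x+2\}\le p$. ∎

### Proof of Theorem 5

Put $K=1+\lfloor\frac12\log_2(q/p)\rfloor$ and $\theta=p/100$. Let $N>x/\gamma$ be a multiple of $2^{K+1}$. Define $B$ by

$$P\{B=1+2^{-i}\}=\theta2^i/N,\qquad i=1,\dots,K,$$

and $B=0$ otherwise. Call a nonzero value a jump. A jump has probability $r/N$, where $r<\theta2^{K+1}\le\sqrt{pq}/25$. The service time is $\gamma+x(B-1/N)>0$. In units of $x$, the increment of the walk is $B-1/N$ and the level is $1$.

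Write $t=n/N$, and let $y\ge0$. If exactly $k$ jumps occur and $S_n>y$, then $k>2y/3$ and $t<3k/2$. This event therefore has probability at most $(rt)^k/k!\le(5r)^k$. Since $5r\le\sqrt{pq}/5\le1/5$, we obtain $J(0)\le10r\le q$.

A single jump of type $i$ gives $S_n>1$ only if $2^i<1/t$. So the one-jump contribution to $P\{S_n>1\}$ is at most $t\theta\sum_{2^i<1/t}2^i\le2\theta$. Hence

$$J(1)\le2\theta+2(5r)^2\le p/10.$$

For $y\ge3$,

$$J(y)\le2(5r)^{2y/3}\le\tfrac{2p}{25}\,5^{-2(y-3)/3}.$$

These two bounds give $\int_1^\infty J(y)\,dy/y\le p$.

Finally, consider the event that the first jump has type $i$ and occurs at step $n\le N2^{-i-1}$. On it,

$$S_n\ge1+2^{-K-1}\ge1+\sqrt p/4.$$

These events are disjoint over the pairs $(i,n)$, and each has probability at least $(1-r)\theta2^i/N$. Their total probability is at least $K\theta(1-r)/2\ge Kp/250$. The result follows from $3K\ge\ln(eq/p)$. ∎

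### Proof of Theorem 3

(1) Scale time so that $\lambda=1$. Let $\Psi$ be the standard normal tail function, and choose $z$ with $\Psi(z)=p/2$. Then $z\ge c\sqrt{\ln(e/p)}$. Take exponential inter-arrival times with mean $1+\epsilon$, and put $x=z^2/(4\epsilon)$.

The event $S_n>x$ is impossible for $n\le x$. For every $n\ge1$ we have $(x+\epsilon n)/\sqrt n\ge z$. The Berry–Esseen theorem therefore gives

$$J(x)\le\Psi\big(z/(1+\epsilon)\big)+C/\sqrt x,$$

which is at most $p$ for small $\epsilon$.

The exponent in (2) solves $e^\theta=1+\theta(1+\epsilon)$, so $\theta\le2\epsilon$. For small $\epsilon$,

$$P\{M>x+\ell\}\ge e^{-z^2/2-2\epsilon(\ell+1)}\ge\tfrac12e^{-z^2/2}\ge z\Psi(z)=zp/2.$$

(2) Use the increment $X=x(B-1/N)$ from the proof of Theorem 5, with $q=1$. It is less than $3x/2\le\lambda$, so $\lambda-X$ is a valid inter-arrival time. ∎

### Proof of Theorem 6

Scale time so that $x_0=1$, and choose an integer $N>1/\gamma$. Let $\epsilon\in(0,1/4]$ depend only on $\kappa$; it is fixed below. Put

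$$c_i=\epsilon j(2^i),\qquad\mu_0=1,\qquad\mu_{i+1}=(1-c_i)\mu_i,\qquad\mu_\infty=\lim_i\mu_i.$$

Let $P\{B=2^i\}=c_i\mu_i2^{-i}/N$ for $i\ge0$, and $B=0$ otherwise. The service time is $\gamma+X$, where $X=B-1/N$. By telescoping, $E[B;B<2^m]=(1-\mu_m)/N$.

**Step (1): the strict service curve.** Choose an integer $\nu\ge1$, depending only on $\kappa$, such that $\zeta=2^{-\nu}$ satisfies $\kappa^\zeta\le4/3$. Fix $y\ge0$ and $n$, and write $t=n/N$. Let $l\ge0$ be the least integer with $y+t\mu_l\le2^l$, and let $m=\max(l-\nu,0)$. For $i\le l$,

$$\mu_i\le(4/3)^{l-i}\mu_l,\qquad c_i\le\kappa^{l-i}c_l,\qquad c_i\le c_i^\zeta\le(4/3)^{l-i}c_l^\zeta.$$

The probability that some $B\ge2^m$ occurs in the first $n$ steps is at most

$$2tc_m\mu_m2^{-m}\le2(8\kappa/3)^\nu c_l.$$

Delete all such jumps. If $m=0$, the remaining sum is non-positive and cannot exceed $y$. If $m\ge1$, it has mean $-t\mu_m$, and minimality of $l$ gives $y+t\mu_m>2^{l-1}$. Its centered increments are at most $2^{m-1}$, and its variance is at most

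$$t\sum_{i<m}c_i\mu_i2^i\le4^lc_l^\zeta\sum_{i<l}(8/9)^{l-i}\le8\cdot4^lc_l^\zeta.$$

By (3) with $z=2^{l-1}$ and $b=2^{m-1}$, it exceeds $y$ with probability at most $(e\,2^{\nu+5})^{2^\nu}c_l$.

Thus $P\{S_n>y\}$ is at most $c_l$ times a constant depending only on $\kappa$. Since $y\le2^l$, we have $c_l\le\epsilon j(y)$. A small enough $\epsilon$ gives $J\le j$.

**Step (2): the supremum.** The walk lives on $\mathbb Z/N$, moves down only by steps of $1/N$, and has mean $-\mu_\infty/N\le0$. Hence every negative lattice point is almost surely a strict descending ladder height. By duality [21, Section XII.2], each non-positive lattice point is visited once in expectation before the first weak ascending ladder epoch.

The weak ascending ladder height therefore equals $k/N$ with probability $P\{X\ge k/N\}$, for $k\ge0$. These probabilities sum to $N\,EB=1-\mu_\infty$. So the ladder sequence terminates with probability $\mu_\infty$ at each stage.

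Fix $x\ge1$, and let $i_0$ be the least integer with $2^{i_0}\ge4x$. For $i\ge i_0$, at least $N2^{i-1}$ integers $k$ satisfy $Nx<k\le N2^i-1$. A ladder height thus exceeds $x$ with probability at least

$$g=\tfrac12\sum_{i\ge i_0}c_i\mu_i=\tfrac12(\mu_{i_0}-\mu_\infty)>0.$$

The ladder stages are i.i.d., so $P\{M>x\}\ge g/(g+\mu_\infty)$.

Put $U=\sum_{i\ge i_0}c_i$. Since $2^{i_0}<8x$, the doubling property gives $U\ge\epsilon\kappa^{-3}I_j(x)$. If $U=\infty$, then $\mu_\infty=0$ and $P\{M>x\}=1$. Otherwise $\mu_{i_0}\ge(1+U)\mu_\infty$, and so

$$P\{M>x\}\ge\frac U{2+U}.$$

This proves the theorem with $C_\kappa=2\kappa^3/\epsilon$. ∎

### Proof of Corollary 1

The upper bound follows from Theorem 1 and the monotonicity of $p\ln(eq/p)$.

For the lower bound, Theorem 5 gives a server in the class with $P\{M>x\}\ge c\,p\ln(eq/p)$. Next apply Theorem 6 with $x_0=x$ and

$$j(y)=p\min(1,x_1/y),\qquad x_1=xe^{I/p-1},\qquad j(0)=p.$$

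This function is $2$-doubling, is at most $p$, and has $I_j(x)=I$. It gives a server in the class with $P\{M>x\}\ge c\,[I]_1$. The larger of the two bounds proves the claim. ∎
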